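\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\A}{\bm{A}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\one}{\bm{1}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Area Property for Arbitrary Codes and the Constrained Capacity of Two Classes of Large Random Interference Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded large random matrix systems with arbitrary finite constellations. The matrices are known only at the receivers, and their entries are independent, identically distributed, zero-mean and proper, with finite fourth moment. Each receiver front end is either a Gaussian noise channel or a smooth finite-output channel, such as a noisy quantizer. We prove an area property for every code, uniformly in the number of channel blocks: after conditioning on a label of negligible entropy, the mutual information is asymptotically determined by the mean square error curves of the code in Gaussian noise. No state evolution, single-crossing or matching assumption is used. We then obtain single-letter formulas for the large-system capacity regions of two classes of interference networks. If each transmitter reaches at most one unintended receiver, Han--Kobayashi coding with time sharing is asymptotically optimal among codes of any length. This covers the two-user interference channel at all interference strengths. If each codeword occupies one block, layered superposition coding is optimal for any fixed number of users and any connectivity.
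\end{abstract}

\section{Introduction}
Consider a codeword $\x=(\x_1,\dots,\x_n)$ sent over $n$ blocks of a large random matrix system (LRMS):
\begin{equation}\label{eq:lrms}
\bm{\xi}_t=\A_t\x_t,\qquad y_{t,i}\sim w(\cdot\,|\,\xi_{t,i}),\qquad 1\le t\le n,\quad 1\le i\le M.
\end{equation}
The entries of $\A=(\A_1,\dots,\A_n)$ are independent and identically distributed (IID) copies of $a/\sqrt M$, where the complex variable $a$ satisfies
\begin{equation}\label{eq:moments}
\E a=\E a^2=0,\qquad \E|a|^2=1,\qquad \E|a|^4<\infty .
\end{equation}
Only the receiver knows $\A$. We call the memoryless channel $w$ the \emph{front end}. It is either the additive white Gaussian noise (AWGN) channel with noise variance $\sigma^2>0$, or a finite-output channel whose transition probabilities have bounded continuous first and second derivatives in $\xi\in\mathbb{C}\cong\mathbb{R}^2$. AWGN followed by any finite quantizer is of the second kind. These conditions are in force throughout.

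Liu, Liang, Ma and Li Ping \cite{Liu} studied \eqref{eq:lrms} with Gaussian matrices, AWGN and $n=1$. Under a single-crossing assumption, they expressed the constrained capacity as an area bounded by two transfer curves. They showed that approximate message passing (AMP) attains this area if state evolution is valid for the decoder and a matching code exists. In their picture, a code enters only through its minimum mean square error (MMSE) curve in AWGN.

We show that this picture describes the mutual information itself, for every code. For a single link, only the best code matters. In a network, a receiver also sees codes that it cannot decode, and a converse must evaluate the information in such signals. An area property for arbitrary codes does this.

The area formula for IID inputs is the replica formula, proved in \cite{RP,BMDK} for AWGN and in \cite{GLM} for general front ends. Formulas for dependent inputs were proposed in \cite{Reeves}, and have been proved for particular generative models \cite{Gabrie}. A network converse needs more: the input is chosen by an arbitrary code designer, and $n$ tends to infinity before $M$ does.

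For the interference channel, the standard inner bound is due to Han and Kobayashi (HK) \cite{HK,CMGE}. It is strictly suboptimal for some discrete memoryless channels \cite{NXY}, and a counterexample to the optimality of its Gaussian version was recently announced \cite{counter}. Under a power constraint, it is optimal to within a constant gap for fixed channels \cite{ETW,KV}, where the gap grows with the number of antennas. For fading unknown to the transmitters, the single-antenna Rayleigh region is known to within $1.83$ bits \cite{SKD}, and the multi-antenna degrees of freedom are known \cite{ZG}. These results do not determine the rate per antenna at a finite signal-to-noise ratio (SNR), and they do not treat finite constellations.

Our contributions, all for the limit of large matrices with fixed aspect ratios, are as follows.
\begin{itemize}
\item We prove an area property for every code over a finite constellation, with an error that is uniform in $n$ (Theorem~\ref{thm:area}).
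\item We determine the ergodic constrained capacity region of every network in which each transmitter reaches at most one unintended receiver (Theorem~\ref{thm:hk}). It is an HK region with scalar auxiliary variables. Two-user, cyclic and many-to-one channels are included, with arbitrary gains.
\item For $n=1$, the setting of \cite{Liu}, we determine the constrained capacity region of the $K$-user interference channel with arbitrary connectivity (Theorem~\ref{thm:one}).
\end{itemize}
These results concern optimal decoding. We make no claim that AMP attains the regions.

\section{Preliminaries}
This section defines the two areas that appear in our formulas. Logarithms are natural, $z$ and $\bm z$ denote fresh standard circular Gaussian noise, and $\mmse$ denotes the total, unnormalized MMSE. Vector inequalities, $\vee$ and $\wedge$ are coordinatewise.

\subsection{Area of a Code}
For a finitely valued $\x=(\x_1,\dots,\x_n)$ and $\br\in[0,\infty)^n$, let
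\begin{equation}
J(\br)=I\big(\x;(\sqrt{\rho_t}\,\x_t+\bm z_t)_{t\le n}\big)\le H(\x).
\end{equation}
The I-MMSE relation \cite{GSV}, which also holds given side information, states that
\begin{equation}\label{eq:immse}
\partial J/\partial\rho_t=\mmse\big(\x_t\,\big|\,(\sqrt{\rho_{t'}}\,\x_{t'}+\bm z_{t'})_{t'\le n}\big).
\end{equation}
For $n=1$, $J(\rho)$ is therefore the area under the MMSE curve to the left of $\rho$. The right side of \eqref{eq:immse} is nonincreasing in every coordinate, so $J$ is \emph{submodular}:
\[
J(\br\vee\br')+J(\br\wedge\br')\le J(\br)+J(\br').
\]
For a scalar $X$ with side information $U$, we write $\psi(\rho;X|U)=I(X;\sqrt\rho X+z\,|\,U)$.

\subsection{Area of a Front End}
For $0\le v\le P$, let $\hat Z\sim\mathcal{CN}(0,P-v)$, $Z=\hat Z+\sqrt v z$ and $Y\sim w(\cdot|Z)$. Define
\begin{equation}\label{eq:Lambda}
C_P(v)=I(Z;Y|\hat Z),\qquad \phi_P=C_P',\qquad \Lambda_P(\rho)=\max_{0\le v\le P}\,[C_P(v)-\rho v].
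\end{equation}
The function $\Lambda_P(\rho)$ is convex and nonincreasing in $\rho$, and jointly continuous in $(P,\rho)$. For AWGN, $\phi_P(v)=1/(v+\sigma^2)$ is the transfer function of the linear detector in \cite{Liu}, with $v$ normalized per receive dimension. In that case $\Lambda_P(\rho)$ is the area under $\min\{P,\phi_P^{-1}\}$ between $\rho$ and $\sigma^{-2}$.

Call a finite-output front end \emph{regular} if its transition probabilities are bounded below by some $w_0>0$. We denote its output alphabet by $\mathcal Y$.

\begin{lemma}\label{lem:reg}
(a) For a regular front end, $C_P$ is concave and $0\le\phi_P\le L$, where $L$ depends only on $w$.

(b) For any front end and any $B_0,\epsilon>0$, a memoryless degradation $y\mapsto y'$ gives a regular front end with the following property. For any inputs $\xi_1,\dots,\xi_m$ with $\E|\xi_i|^4\le B_0$, and any $G$ with $G-\bm\xi-\y$ Markov, we have $I(\bm\xi;\y|\y',G)\le\epsilon m$.
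\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reg}.
\end{IEEEproof}

All inputs below have bounded entries, so \eqref{eq:moments} bounds $\E|\xi_{t,i}|^4$. By (b), the receiver can make its front end regular while changing every mutual information by at most $\epsilon$ per output. It then changes $C_P$ and $\Lambda_P$ by at most $\epsilon$, uniformly for bounded $P$. \emph{We therefore give all proofs for regular front ends.} By (a), $\Lambda_P$ then vanishes on $[L,\infty)$, so the infima below are attained in $[0,L]^n$. Also,
\begin{equation}\label{eq:leg}
\Lambda_P(\phi_P(v))=C_P(v)-v\,\phi_P(v).
\end{equation}

\section{Area Property for Arbitrary Codes}
Suppose that the block energies $\|\x_t\|^2=MP_t$ are not random. Define the \emph{area}
\begin{equation}\label{eq:area}
\cA(\x)=\inf_{\br\ge\bm0}\Big\{J(\br)+M\sum_{t=1}^n\Lambda_{P_t}(\rho_t)\Big\}.
\end{equation}
A \emph{label} is a finitely valued variable $Q$ such that $(\x,Q)$ is independent of the matrices and of all channel noise. Let $\cA(\x|Q)$ be the average over $q$ of the area of the conditional law of $\x$ given $Q=q$. Refining a label cannot increase $\cA(\x|Q)$, because conditioning does not increase $J(\br)$ on average.

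\begin{theorem}[Area Property]\label{thm:area}
Fix the law of $a$, the front end, and $c,\epsilon>0$. There is an $M_0$ such that the following holds for all $M\ge M_0$ and \emph{all} $n\ge1$. Let $\x$ be finitely valued, with blocks of length $\bar N\le cM$, entries of modulus at most $c$, and non-random block energies. Then there is a label $Q$ with $H(Q)\le\epsilon nM$ and
\begin{equation}\label{eq:main}
\cA(\x|Q)-\epsilon nM\;\le\; I(\x;\y|\A)\;\le\;\cA(\x)+\epsilon nM .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:area}.
\end{IEEEproof}

Applying the upper bound given $Q$, and using $I(\x;\y|\A)\le I(\x;\y|\A,Q)+H(Q)$, we get
\[
\big|I(\x;\y|\A)-\cA(\x|Q)\big|\le2\epsilon nM .
\]
The label accounts for codes that are mixtures of subcodes with different curves. For a fixed finite constellation, the energy condition costs nothing: the types of all the blocks form a label of entropy $O(n\log M)$.

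For $n=1$, an interior minimizer of \eqref{eq:area} is a crossing of the MMSE curve and the detector curve. With the symbol-by-symbol MMSE curve, AWGN and a single crossing, \eqref{eq:area} is the area in \cite[Proposition~1]{Liu}, up to normalization.

\section{Constrained Capacity of Interference Networks}
\subsection{Network Model and Layered Coding}\label{sec:model}
There are $K$ transmitter--receiver pairs with independent uniform messages. Transmitter $l$ has $N_l=\nu_lN$ antennas and a finite constellation $\mathcal S_l\subset\mathbb C$. Receiver $k$ has $M_k=\mu_kN$ antennas. The positive integers $\nu_l,\mu_k$ are fixed and $N$ grows. Receiver $k$ knows the matrices and observes
\begin{equation}
\bm\xi_{k,t}=\sum_{l=1}^K\sqrt{g_{kl}}\,\A_{kl,t}\,\x_{l,t}
\end{equation}
through its own front end, with output $\y_k$. The matrix entries are independent copies of $a/\sqrt{M_k}$. The gains $g_{kl}\ge0$ are fixed, with $g_{kk}>0$. Let $\mathcal N_k=\{l\ne k:g_{kl}>0\}$ be the set of interferers at receiver $k$.

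A code of rate $R_l$ has $e^{nNR_l}$ messages. Let $\mathcal C_N$ be the usual capacity region, defined by vanishing average error as $n\to\infty$ with $N$ fixed. Let $\mathcal C^{(1)}$ be the capacity region defined with $n=1$ and $N\to\infty$.

A \emph{$D$-layer input} consists of finitely valued variables $(U_{l,1},\dots,U_{l,D})$ for each $l$, with $U_{l,D}=X_l\in\mathcal S_l$. Put $U_l^i=(U_{l,1},\dots,U_{l,i})$. For $\bm i\in\{0,\dots,D\}^K$, define
\begin{equation}\label{eq:F}
F_k(\bm i)=\inf_{\rho\ge0}\Big\{\mu_k\Lambda_{k,P_k}(\rho)+\sum_l\nu_l\,\psi\big(g_{kl}\rho;X_l\,\big|\,U_l^{i_l}\big)\Big\},\qquad
P_k=\frac1{\mu_k}\sum_l\nu_lg_{kl}\E|X_l|^2,
\end{equation}
where $\Lambda_{k,P}$ is \eqref{eq:Lambda} for front end $k$. Split the rates as $R_l=\sum_iR_{l,i}$ with $R_{l,i}\ge0$. Let receiver $k$ decode the first $d_{kl}$ layers of user $l$, where $d_{kk}=D$, and put $\bm d_k=(d_{kl})_l$. The decoding constraints are
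\begin{equation}\label{eq:cons}
\sum_l\ \sum_{i_l<i\le d_{kl}}R_{l,i}\;\le\;F_k(\bm i)-F_k(\bm d_k)\qquad\text{for all }k\text{ and all }\bm0\le\bm i\le\bm d_k .
\end{equation}
\emph{Time sharing} replaces the right side by a weighted average over finitely many $D$-layer inputs. We define two regions as closures of the sets of rates that satisfy \eqref{eq:cons}.
\begin{itemize}
\item $\mathcal R_{\rm HK}$ uses $D=2$ with time sharing. Here $d_{kl}=1$ for $l\in\mathcal N_k$, and $d_{kl}=0$ if $g_{kl}=0$.
\item $\mathcal R_{\rm lay}$ uses $D=K$ without time sharing. The depths $d_{kl}$, $l\ne k$, are arbitrary.
\end{itemize}

\begin{theorem}[Ergodic Capacity]\label{thm:hk}
Suppose that each transmitter reaches at most one unintended receiver, that is, $\mathcal N_1,\dots,\mathcal N_K$ are disjoint. Then $\mathcal C_N\to\mathcal R_{\rm HK}$ in Hausdorff distance as $N\to\infty$.
\end{theorem}

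\begin{theorem}[Single-Block Capacity]\label{thm:one}
For every $K$ and all gains, $\mathcal C^{(1)}=\mathcal R_{\rm lay}$.
\end{theorem}

The hypothesis of Theorem~\ref{thm:hk} always holds for $K=2$. Neither region depends on the law of $a$.

Two remarks are used in the proofs. First, the right side of \eqref{eq:cons} is nonnegative. So if \eqref{eq:cons} holds up to an additive $\epsilon$, it holds exactly for the rates $(R_{l,i}-\epsilon)^+$. In particular, the regions change by $O(\epsilon)$ under Lemma~\ref{lem:reg}(b).

Second, the variables $U_{l,i}$ with $i<D$ may be allowed to take infinitely many values. To see this, partition the simplex of laws on $\mathcal S_l$ into small convex cells, and replace $U_{l,i}$ by the cell containing the posterior of $X_l$ given $U_l^i$. The new posterior lies in the closure of the same cell. Hence $\psi$ on bounded intervals, and with it $F_k$, changes arbitrarily little.

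\subsection{Achievability}
Fix a $D$-layer input and approximate the law of each $U_l^D$ by a type with denominator $N_l$. In one block, let the words $(\bm u_{l,1},\dots,\bm u_{l,D})$ be uniform on this type class, independently over $l$, with $\x_l=\bm u_{l,D}$. Let $\bm u^{\bm i}$ collect the first $i_l$ words of each user $l$. We claim that
\begin{equation}\label{eq:cc}
I(\x_1,\dots,\x_K;\y_k\,|\,\bm u^{\bm i},\A)=NF_k(\bm i)+o(N).
\end{equation}

Fix $\bm u^{\bm i}$ and apply Theorem~\ref{thm:area} to the stacked vector $(\sqrt{g_{kl}}\x_l)_l$. Let $P^\circ$ be the memoryless law of the inputs given $\bm u^{\bm i}$ that is specified by the types. The actual law is at most $N^{O(1)}P^\circ$. For every input in the type class, the relative entropy of its AWGN output with respect to the output law under $P^\circ$ equals
\[
J^\circ(\rho)=\sum_lN_l\,\psi(g_{kl}\rho;X_l|U_l^{i_l}).
\]
Given a label value $q$, the difference $J^\circ(\rho)-J(\rho\,|\,q)$ is thus the relative entropy between the output laws under $P(\cdot|q)$ and $P^\circ$. It lies between $0$ and $\log(1/P(q))+O(\log N)$, for all $\rho$. Both bounds in \eqref{eq:main} now give \eqref{eq:cc}.

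Generate superposition codebooks from these type classes. For each choice of the messages in layers $1,\dots,i$, draw the layer-$i$ word of each block independently from its conditional law given the earlier words. Time sharing assigns different inputs to fixed fractions of the blocks. Fix $\epsilon>0$. Receiver $k$ looks for messages such that, for all $\bm i\le\bm d_k$,
\begin{equation}\label{eq:test}
\log\frac{p(\y_k|\bm u^{\bm d_k},\A)}{p(\y_k|\bm u^{\bm i},\A)}\ge nN(\Delta_{k,\bm i}-\epsilon),
\end{equation}
where $\Delta_{k,\bm i}$ is the right side of \eqref{eq:cons}.

Given the transmitted words, the left side of \eqref{eq:test} for the true messages is a function of $nM_k$ independent pairs of a matrix row and its output. Changing one pair changes it by at most $2\log(1/w_0)$, so its variance is $O(nN)$. Its conditional mean does not depend on the words, by invariance under column permutations. By \eqref{eq:cc}, the true messages pass with probability tending to one, both for $N$ large and $n\to\infty$, and for $n=1$ and $N\to\infty$.

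A competitor that shares exactly the first $i_l$ messages of each user $l$ is independent of $(\y_k,\A)$ given $\bm u^{\bm i}$. By Markov's inequality it passes with probability at most $e^{-nN(\Delta_{k,\bm i}-\epsilon)}$. Lower each layer rate to $(R_{l,i}-2\epsilon)^+$. The union bound then proves achievability in Theorems~\ref{thm:hk} and~\ref{thm:one}. Since $\mathcal R_{\rm HK}$ is compact, the approximation in Theorem~\ref{thm:hk} is uniform over the region.

\subsection{Reduction of the Converse to Areas}
Take any codes $\x_1,\dots,\x_K$ with $n$ blocks, and a label $Q$ that determines the type of every block $\x_{l,t}$. Given $Q=q$, let $J_l$ be the area function of $\x_l$, and let $P_{k,t}=\sum_lg_{kl}\|\x_{l,t}\|^2/M_k$. Take $L$ valid for all front ends. On $[0,L]^n$, define
\begin{equation}\label{eq:Omega}
\Omega_k(\br)=\sum_{l\in\mathcal N_k}J_l(g_{kl}\br)+M_k\sum_t\Lambda_{k,P_{k,t}}(\rho_t),\qquad
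\Omega_k^+(\br)=J_k(g_{kk}\br)+\Omega_k(\br).
\end{equation}
Put $\Gamma_k(q)=\min\Omega_k^+-\min\Omega_k$.

\begin{proposition}\label{prop:red}
There is such a label $Q$ with $I(\x_k;\y_k|\A)\le\E\,\Gamma_k(Q)+n\,o(N)$ for all $k$. The error is uniform in $n$ and in the codes.
\end{proposition}
\begin{IEEEproof}
Let $Q_0$ list the types, so that $H(Q_0)=O(n\log N)$. The users remain independent given $Q_0$. Writing $\x$ for all the inputs,
\[
I(\x_k;\y_k|\A)\le I(\x;\y_k|\A,Q_0)-I(\x;\y_k|\x_k,\A,Q_0)+H(Q_0).
\]
By permuting columns, the subtracted term is unchanged if $\x_k$ is frozen at one word with the given types. Apply Theorem~\ref{thm:area} to the stacked vector with $\x_k$ frozen, for each value of $Q_0$. This gives a label $Q_k$ generated from $Q_0$ and the other inputs. Put $Q=(Q_0,\dots,Q_K)$. Then $H(Q)=n\,o(N)$, and each lower bound remains valid with $Q$ in place of $(Q_0,Q_k)$.

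Given $q$, the area function of a stacked vector is at most the sum of those of its parts. The deficit is the relative entropy between the joint law of the AWGN outputs and the product of their marginals. By data processing, it is at most $\sum_lH(\x_l|q)-H((\x_l)_l|q)$, where $l$ ranges over the parts. The average of this bound is at most $H(Q)$, since the users are independent. So the subtracted term is at least $\E\min\Omega_k-n\,o(N)$.

The first term is at most $I(\x;\y_k|\A,Q)+H(Q)$. By the upper bound in \eqref{eq:main}, this is at most $\E\min\Omega_k^++n\,o(N)$.
\end{IEEEproof}

\subsection{Converse for Long Codes}
We replace each code by a two-layer code that helps its own receiver as much and harms the other receiver no more. The difficulty is that the two receivers see SNR vectors that need not be comparable. The following lemma overcomes it.

\begin{lemma}[Two-Layer Replacement]\label{lem:two}
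Let $\x$ be finitely valued, with $n$ blocks of length $\bar N$ and area function $J$. Let $\bm s\ge\bm0$ and $\epsilon>0$, and let $\Omega$ be continuous and submodular on a compact box $\mathcal B\subset[0,\infty)^n$. There are pairs $(U_t,X_t)$, with $X_t$ distributed as a uniformly chosen entry of $\x_t$, such that
\[
\Phi(\bm b)=\bar N\sum_t\psi(b_t;X_t|U_t)\qquad\text{and}\qquad r=J(\bm s)-\Phi(\bm s)
\]
satisfy
\begin{align}
r+\Phi(\bm b)&\ge J(\bm b)\quad\text{for all }\bm0\le\bm b\le\bm s,\label{eq:down}\\
\min_{\mathcal B}\,(r+\Phi+\Omega)&\ge\min_{\mathcal B}\,(J+\Omega)-\epsilon.\label{eq:own}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

\begin{IEEEproof}[Converse of Theorem~\ref{thm:hk}]
Fix a value $q$ of the label in Proposition~\ref{prop:red}, and let $\tilde\br_k$ minimize $\Omega_k$. For each user $l$, set $\bm s_l=g_{kl}\tilde\br_k$ if $l\in\mathcal N_k$, and $\bm s_l=\bm0$ if there is no such $k$. This is well defined because the sets $\mathcal N_k$ are disjoint.

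Apply Lemma~\ref{lem:two} to $\x_l$, $\bm s_l$ and the function $\bm b\mapsto\Omega_l(\bm b/g_{ll})$ on $[0,g_{ll}L]^n$. This gives $\Phi_l$ and $r_l$. Taking $\bm b=\bm0$ in \eqref{eq:down} shows that $r_l\ge0$, and $r_l\le J_l(\bm s_l)\le nNR_l$. Let $\Phi_l^0$ be $\Phi_l$ with the conditioning removed, so that $\Phi_l^0\ge J_l$. Define
\[
\hat J_l=\min\{\Phi_l^0,\ r_l+\Phi_l\}=\Phi_l+\min\{\Phi_l^0-\Phi_l,\ r_l\}.
\]
The difference $\Phi_l^0-\Phi_l=N_l\sum_tI(U_{l,t};\sqrt{b_t}X_{l,t}+z)$ is a sum of nondecreasing functions of single coordinates. A concave function of such a sum is submodular. Hence $\hat J_l$ is submodular, and it is also nondecreasing.

Define $\hat\Omega_k$ and $\hat\Omega_k^+$ by \eqref{eq:Omega} with $\hat J_l$ in place of $J_l$. By \eqref{eq:down}, $\hat\Omega_k\ge\Omega_k$ below $\tilde\br_k$, with equality at $\tilde\br_k$. Let $\br^*$ minimize $\hat\Omega_k^+$, and put $\bm b=\br^*\wedge\tilde\br_k$. Then
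\begin{align}
\min\hat\Omega_k^+-\min\hat\Omega_k
&\ge\hat J_k(g_{kk}\br^*)+\hat\Omega_k(\br^*)-\hat\Omega_k(\br^*\vee\tilde\br_k)\nonumber\\
&\ge\hat J_k(g_{kk}\bm b)+\hat\Omega_k(\bm b)-\hat\Omega_k(\tilde\br_k)\nonumber\\
&\ge\hat J_k(g_{kk}\bm b)+\Omega_k(\bm b)-\min\Omega_k\;\ge\;\Gamma_k(q)-\epsilon.\label{eq:gain}
\end{align}
The second line uses monotonicity and submodularity. The last step uses \eqref{eq:own} and $\Phi_k^0\ge J_k$.

Next, fix a minimizer of each $\hat\Omega_k$. For every $l\in\mathcal N_k$ with $\Phi_l^0<r_l+\Phi_l$ at that point, make all $U_{l,t}$ constant and set $r_l=0$. This raises $\hat J_l$ to $\Phi_l^0$. It changes no $\min\hat\Omega_k$, since $l$ belongs to only one interferer set. So \eqref{eq:gain} still holds, and $\hat J_l=r_l+\Phi_l$ at the chosen minimizer for all $l\in\mathcal N_k$.

Let $F_{k,t}$ be \eqref{eq:F} for the two-layer input $(U_{l,t},X_{l,t})_l$. Its power parameter is $P_{k,t}$, because $Q$ fixes the types. Put $G_k(\bm i)=N\sum_tF_{k,t}(\bm i)$, and set $r_{l,0}=0$ and $r_{l,1}=r_l$. For $\bm i\le\bm d_k$ we have
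\begin{align*}
\min\hat\Omega_k&\ge\textstyle\sum_{l\in\mathcal N_k}r_l+G_k(\bm d_k),\\
\min\hat\Omega_k&\le\textstyle\sum_{l\in\mathcal N_k}r_{l,i_l}+G_k(\bm i)&&\text{if }i_k=2,\\
\min\hat\Omega_k^+&\le\textstyle\sum_{l}r_{l,i_l}+G_k(\bm i)&&\text{if }i_k<2 .
\end{align*}
Average over $q$, and combine with \eqref{eq:gain}, Proposition~\ref{prop:red} and Fano's inequality. The nonnegative rates
\[
R_{l,1}=\E r_l/(nN),\qquad R_{l,2}=R_l-R_{l,1}
\]
satisfy \eqref{eq:cons}, with time sharing over $(t,q)$, up to an additive error. This error vanishes when first $n\to\infty$ and then $N\to\infty$, uniformly over $\mathcal C_N$. The two remarks in Section~\ref{sec:model} complete the proof.
\end{IEEEproof}

\subsection{Converse for Single-Block Codes}
\begin{IEEEproof}[Converse of Theorem~\ref{thm:one}]
We have $\Gamma_k(q)\le H(\x_k|q)\le NR_k$ for every $q$. Fano's inequality and Proposition~\ref{prop:red} give $\E\Gamma_k(Q)\ge NR_k-o(N)$. Hence one value $q$ satisfies $\Gamma_k(q)\ge NR_k-o(N)$ for all $k$. Condition on it.

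Let $X_l$ be a uniformly chosen entry of $\x_l$. Let $U_l(s)$ consist of its index and the AWGN outputs, at SNR $s$, of all other entries. Couple these variables so that they are physically degraded as $s$ decreases. By \eqref{eq:immse},
\[
J_l'(b)=N_l\,\mmse(X_l\,|\,\sqrt bX_l+z,\,U_l(b)).
\]
Replacing $U_l(b)$ by $U_l(s)$ gives an upper bound for $b\ge s$ and a lower bound for $b\le s$. Integrating from $s$, we obtain a number $r_l(s)$ with
\begin{equation}\label{eq:tan}
J_l(b)\le r_l(s)+N_l\,\psi(b;X_l|U_l(s))\quad\text{for all }b\ge0,\quad\text{with equality at }b=s.
\end{equation}
Thus $r_l(s)=\max_b[J_l(b)-N_l\psi(b;X_l|U_l(s))]$. It is nondecreasing in $s$ and lies in $[0,NR_l]$.

Let $\tilde\rho_k$ minimize $\Omega_k$. For user $l$, sort the numbers $g_{kl}\tilde\rho_k$, $k\ne l$, as $s_1\le\dots\le s_{K-1}$, and let $d_{kl}$ be the position of $g_{kl}\tilde\rho_k$. Set $U_{l,i}=U_l(s_i)$ and $r_{l,i}=r_l(s_i)$ for $1\le i<K$. Set $U_{l,K}=X_l$, $r_{l,0}=0$ and $r_{l,K}=NR_l$. The inequality in \eqref{eq:tan} also holds for layers $0$ and $K$. Therefore, for every $\bm i$,
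\[
\min\Omega_k^+\le\sum_lr_{l,i_l}+NF_k(\bm i),\qquad
\min\Omega_k\ge\sum_{l\ne k}r_{l,d_{kl}}+NF_k(\bm d_k).
\]
Subtracting shows that the rates $R_{l,i}=(r_{l,i}-r_{l,i-1})/N\ge0$ satisfy \eqref{eq:cons} up to $o(1)$. The two remarks in Section~\ref{sec:model} again apply.
\end{IEEEproof}

\subsection{Comparison with Earlier Approaches}
Bandemer, El Gamal and Kim \cite{BEK} found the best rates of interference networks when the encoders are restricted to random code ensembles. Our converses allow all codes. For example, lattice alignment is useful in the many-to-one channel with fixed known gains \cite{BPT}. In the present model, Theorem~\ref{thm:hk} shows that no structured code improves the limiting rate per antenna.

Bustin and Shamai \cite{BS} and Dytso \emph{et al.} \cite{Dytso} proposed the MMSE at an unintended receiver as a measure of disturbance, and \cite{BS} showed that Gaussian superposition codes are optimal for it. Proposition~\ref{prop:red} shows that, in an LRMS, such MMSE curves bound the actual rates. Our auxiliary variables are the extrinsic observations of iterative decoding \cite{AKB}.

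\section{Conclusion}
We proved that the mutual information of any finite-constellation code over an LRMS is, after a low-entropy conditioning, asymptotically an area determined by its MMSE curves. This yields the large-system constrained capacity region for long codes when each transmitter reaches at most one unintended receiver, and for single-block codes with any connectivity. We have not solved the case of long codes with general connectivity, where Lemma~\ref{lem:two} would have to handle several incomparable vectors $\bm s$. Which parts of these regions AMP can attain is also left open.

\appendices
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
(a) The function $w_v(y|\xi)=\E\,w(y|\xi+\sqrt vz)$ solves $\partial_vw_v=\frac14\Delta w_v$. The entropy $H(Y|Z)$ does not depend on $v$. Differentiating $H(Y|\hat Z)=-\E\sum_yw_v(y|\hat Z)\log w_v(y|\hat Z)$ gives
\[
\phi_P(v)=\frac14\,\E\sum_y\frac{|\nabla w_v(y|\hat Z)|^2}{w_v(y|\hat Z)} .
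\]
This is bounded by a constant depending only on $w$. It is nonincreasing in $v$ by Jensen's inequality, since $(\bm p,u)\mapsto|\bm p|^2/u$ is convex. For $P=0$ we take this formula as the definition of $\phi_0(0)$.

(b) For AWGN, first quantize $y$ to $y''$ with a finite partition. Let $\kappa(\xi)$ be the relative entropy between the laws of $y$ under inputs $\xi$ and $0$, minus the same quantity for $y''$. Use the law of $\y$ given $\y''$ under input $\bm 0$ as a reference law. This gives
\[
I(\bm\xi;\y|\y'',G)\le\sum_i\E\kappa(\xi_i),\qquad 0\le\kappa(\xi)\le|\xi|^2/\sigma^2 .
\]
Along nested partitions into cells of positive measure that generate the Borel sets, $\kappa$ decreases to zero. The convergence is locally uniform by Dini's theorem. The fourth-moment bound then makes $\E\kappa(\xi_i)$ uniformly small. For a finite-output front end, take $y''=y$.

Now obtain $y'$ by replacing $y''$ with a uniform symbol with a small probability $\tau\le1/2$. The resulting front end is regular. The further loss is at most $H(\y''|\y')\le m[H_2(\tau)+\tau\log|\mathcal Y|]$, where $H_2$ is the binary entropy.\hfill$\blacksquare$

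\section{Proof of Theorem~\ref{thm:area}}\label{app:area}
We exchange matrix rows for AWGN observations. The one-row calculation follows the approach of \cite{RP}, and the adaptively chosen path follows \cite{BM,GLM}. Those works use a product prior to obtain concentration. Here Lemma~\ref{lem:stable}(b) takes its place.

Put $B=c^3$, so that $P_t\le B$, and put
\[
\delta=M^{-1/4},\qquad T=\lceil M^{1/8}\rceil .
\]
All constants and $o(\cdot)$ terms depend only on $c$, $w$ and the law of $a$. In particular, they do not depend on $n$.

\subsection{The Information in One Row}
\begin{lemma}\label{lem:row}
Let $\x$ be a single block as in Theorem~\ref{thm:area}, with energy $MP$ and covariance $\Sigma$, and let $V=\tr\Sigma/M$. Let $\bm a^T$ be a fresh row with output $y$. Then $I(\x;y|\bm a)-C_P(V)\to0$ uniformly as $M\to\infty$ and $\tr\Sigma^2/M^2\to0$.
\end{lemma}
\begin{IEEEproof}
It suffices to consider sequences along which $P$ and $V$ converge. Let $\hat\x=\E\x$, and let $\bm u^1,\bm u^2$ be independent copies of $\x-\hat\x$. Then
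\[
\|\hat\x\|^2=M(P-V),\qquad \E|\hat\x^H\bm u^1|^2\le MP\|\Sigma\|=o(M^2),\qquad \E|(\bm u^1)^H\bm u^2|^2=\tr\Sigma^2=o(M^2).
\]
Also $\|\bm u^1\|^2=MV-2\,\mathrm{Re}\,\hat\x^H\bm u^1$. So the Gram matrix of $(\hat\x,\bm u^1,\bm u^2)/\sqrt M$ approaches $\mathrm{diag}(P-V,V,V)$ in probability.

These vectors have bounded entries. By \eqref{eq:moments} and Lyapunov's central limit theorem, their products with $\bm a^T$ converge jointly to independent circular Gaussians with these variances. For each $y\in\mathcal Y$ it follows that
\[
\E\big(p(y|\bm a)-w_V(y|\bm a^T\hat\x)\big)^2
=\E\prod_{j=1,2}\big[w(y|\bm a^T\hat\x+\bm a^T\bm u^j)-w_V(y|\bm a^T\hat\x)\big]\to0 .
\]
Hence $H(y|\bm a)-H(Y|\hat Z)\to0$. The same limit theorem gives $H(y|\bm a,\x)-H(Y|Z)\to0$.
\end{IEEEproof}

\subsection{Stable Observations}
Let $O(m,\br)$ consist of the first $m$ rows of every block, their outputs, and $(\sqrt{\rho_t}\x_t+\bm z_t)_t$. Put
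\[
I(m,\br)=I(\x;O(m,\br)),\qquad v_t(m,\br)=\mmse(\x_t|O(m,\br))/M .
\]
Then $\partial I/\partial\rho_t=Mv_t$, and $v_t$ is nonincreasing in $m$ and $\br$. When we condition on a label $Q$, we allow $\br$ to depend on $Q$. We write $I(m,\br|Q)$ for the conditional mutual information.

Let $\bm Y_s=\sqrt s\,\x+\bm z$, with noise independent of everything else. For any observation $O$ and any discrete $S$, I-MMSE gives
\begin{equation}\label{eq:basic}
\delta\,\mmse(\x|O,\bm Y_\delta)\le I(\x;\bm Y_\delta|O)\le I(\x;\bm Y_\delta|O,S)+H(S|O)\le\delta\,\mmse(\x|O,S)+H(S|O).
\end{equation}

For a label $Q$ and $\br(Q)\in[0,L+1]^n$, let $O=(Q,O(m,\br))$. Define its \emph{instability}
\[
\zeta=\big[\mmse(\x|O)-\mmse(\x|O,\bm Y_{2\delta})\big]/(nM).
\]
Adding $\bm Y_{2\delta}$ is equivalent to replacing $\br$ by $\br+2\delta\one$. We write $\varepsilon(\zeta)$ for any uniformly bounded quantity that tends to zero uniformly as $\zeta\to0$ and $M\to\infty$. By Markov's inequality,
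\begin{equation}\label{eq:avg}
\sum_{j=1}^T\zeta_j\le B\quad\Longrightarrow\quad\frac1T\sum_{j=1}^T\varepsilon(\zeta_j)=o(1).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $Q'$ be a label refining $Q$, with $H(Q'|Q)\le n\sqrt M$. Let $\Sigma_t$ be the covariance of $\x_t$ given $(O,Q')$, and put $V_t=\tr\Sigma_t/M$ and $v_t=\E[V_t|Q']$. Let $\gamma_t=I(\x;y|\bm a,O,Q')$ for a fresh row in block $t$.

(a) We have $\sum_t|\gamma_t-\E C_{P_t}(V_t)|\le n\varepsilon(\zeta)$.

(b) There is a label $\hat{\bm e}$, constructed without reference to $Q'$ and taking at most $(4BM+1)^n$ values, with the following property. If $Q'$ includes $\hat{\bm e}$, then $\sum_t|\gamma_t-\E C_{P_t}(v_t)|\le n\varepsilon(\zeta)$.
\end{lemma}
\begin{IEEEproof}
Let $S$ be discrete with $H(S|O)\le n\sqrt M$. Applying \eqref{eq:basic} to the observation $(O,\bm Y_\delta)$ gives
\begin{equation}\label{eq:stab}
\mmse(\x|O)-\mmse(\x|O,S,\bm Y_\delta)\le nM(\zeta+M^{-1/4}).
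\end{equation}

(a) Given $(O,Q')$, the best linear use of $\bm Y_\delta$ lowers the error in block $t$ by
\[
\tr\big[\delta\Sigma_t^2(\bm I+\delta\Sigma_t)^{-1}\big]\ge\frac{\delta\,\tr\Sigma_t^2}{1+\delta BM}.
\]
So \eqref{eq:stab} with $S=Q'$ yields $\sum_t\E\,\tr\Sigma_t^2/M^2\le n(B+1)(\zeta+M^{-1/4})$. Apply Lemma~\ref{lem:row} to the posterior law of each block. The error in that lemma is always at most $\log|\mathcal Y|$, so (a) follows by Markov's inequality.

(b) Put $e_t=\|\x_t-\E[\x_t|O]\|^2/M\le4B$. Let $G$ be any observation that contains $O$ and is a degraded version of $(O,S,\bm Y_\delta)$. By orthogonality, $\E\|\E[\x|G]-\E[\x|O]\|^2$ is at most the right side of \eqref{eq:stab}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:err}
\sum_t\E\,\Big|\,\|\x_t-\E[\x_t|G]\|^2/M-e_t\Big|\le n\varepsilon(\zeta).
\end{equation}

Generate $O'$ from the same $(\x,Q)$ with independent matrices and noise, and let $e_t'$ be its errors. We show that $e_t$ and $e_t'$ nearly agree. Take $S=\{t:e_t>e_t'\}$, so that $H(S)\le n\log2$. For a set $b$ of blocks, let $\bm Y^b$ be the restriction of $\bm Y_\delta$ to $b$. Apply I-MMSE given $(O,S)$ and given $(O',S)$, and use \eqref{eq:err} for both at each SNR in $[0,\delta]$. This gives
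\begin{equation}\label{eq:rep}
\delta M\,\E\sum_{t\in S}(e_t-e_t')\le I(\x;\bm Y^S|O,S)-I(\x;\bm Y^S|O',S)+\delta Mn\,\varepsilon(\zeta).
\end{equation}

For a fixed set $b$, let $f_b(O)=-\log p(\bm Y^b|O)$. The difference $\E f_S(O)-h(\bm Y^S|O,S)$ is an average relative entropy, so it is nonnegative. It is at most $H(S)$, because $p(\cdot|O,S=b)\le p(\cdot|O)/P(S=b|O)$. The same holds for $O'$. The noise entropies in \eqref{eq:rep} cancel, so the difference of mutual informations there is at most
\[
\E\max_b\,[f_b(O)-f_b(O')]+n\log2 .
\]

Condition on $(\x,Q,\bm Y_\delta)$. Then $f_b(O)$ is a function of at most $nM$ independent pairs of a row and its output, and of the Gaussian noise in $O$. It is minus the logarithm of a posterior average of a fixed positive function. Changing one pair changes it by at most $2\log(1/w_0)$. The noise enters the log-weight of a candidate $\x'$ through the term $-2\sum_t\sqrt{\rho_t}\,\mathrm{Re}\,\bm z_t^H(\x_t-\x_t')$. So $f_b$ is $O(\sqrt{nM})$-Lipschitz in the noise.

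By the bounded-difference and Gaussian concentration inequalities \cite{BLM}, $f_b(O)-f_b(O')$ is centered and sub-Gaussian with variance proxy $O(nM)$. The expected maximum over the $2^n$ sets is therefore $O(n\sqrt M)$, which is $o(\delta Mn)$. Now \eqref{eq:rep} and symmetry give $\sum_t\E|e_t-e_t'|\le n\varepsilon(\zeta)$.

Let $\hat e_t$ be $e_t'$ rounded down to a multiple of $1/M$. This defines a label, since $O'$ uses its own channel randomness. Suppose that $Q'$ includes it, and put $\tilde e_t=\|\x_t-\E[\x_t|O,Q']\|^2/M$. By \eqref{eq:err} with $S=Q'$, we have $\sum_t\E|\tilde e_t-\hat e_t|\le n\varepsilon(\zeta)$. Since $V_t=\E[\tilde e_t|O,Q']$ and $v_t=\E[\tilde e_t|Q']$, Jensen's inequality gives
\[
\E|V_t-v_t|\le2\,\E|\tilde e_t-\hat e_t| .
\]
As $C_P$ is $L$-Lipschitz, (b) follows from (a).
\end{IEEEproof}

\subsection{The Upper Bound}
Fix $\br\in[0,L]^n$ and $j\in\{1,\dots,T\}$. Put $\br^m=2j\delta\one+(1-m/M)\br$, and let $\zeta_{j,m}$ be the instability of $O(m,\br^{m+1})$. For each $m$, telescoping gives $\sum_j\zeta_{j,m}\le B$.

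Rows and their outputs are independent given $\x$. So Lemma~\ref{lem:stable}(a), with constant labels, and \eqref{eq:Lambda} give
\[
I(m+1,\br^{m+1})-I(m,\br^{m+1})\le\sum_t\gamma_t\le\sum_t\big[\Lambda_{P_t}(\rho_t)+\rho_tv_t(m,\br^{m+1})\big]+n\varepsilon(\zeta_{j,m}).
\]
For large $M$ we have $L/M\le2\delta$. Then I-MMSE gives
\[
I(m,\br^m)-I(m,\br^{m+1})\ge\sum_t\rho_tv_t(m,\br^m)\ge\sum_t\rho_tv_t(m,\br^{m+1})-Ln\zeta_{j,m}.
\]
Subtract the second inequality from the first and sum over $0\le m<M$. At the endpoints,
\[
I(M,\br^M)\ge I(\x;\y|\A),\qquad I(0,\br^0)\le J(\br)+2T\delta BnM .
\]
Average over $j$, using \eqref{eq:avg} and $T\delta\to0$. We obtain $I(\x;\y|\A)\le J(\br)+M\sum_t\Lambda_{P_t}(\rho_t)+n\,o(M)$, uniformly in $\br$.

\subsection{The Lower Bound}
We remove rows in steps. We maintain one label $Q$ and vectors $\br^0(Q),\dots,\br^{T+1}(Q)$ with
\begin{equation}\label{eq:gap}
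\br^{j+1}\ge\br^j+2\delta\one .
\end{equation}
Initially $m=M$, $Q$ is constant and $\br^j=2j\delta\one$. Each step removes $\ell=\min\{m,\lceil\sqrt M\rceil\}$ rows from every block, as follows.

For $1\le j\le T$, let $\zeta_j$ be the instability of $(Q,O(m,\br^j))$. By \eqref{eq:gap}, $\sum_j\zeta_j\le B$. Let $Q'$ consist of $Q$ and the $T$ labels supplied by Lemma~\ref{lem:stable}(b) for these observations. Then $H(Q'|Q)=O(nT\log M)$, which is at most $n\sqrt M$ for large $M$. Let $v_t^j$ be $v_t(m,\br^j)$ computed given the value of $Q'$. For $0\le j\le T+1$, set
\[
\rho^j_{t,\rm new}=\rho_t^j+\frac{\ell}{M}\,\theta_t^j,\qquad\theta_t^j=\phi_{P_t}(v_t^j).
\]
All $j$ share the same label, so $v_t^j$ is nonincreasing in $j$. Hence $\theta_t^j$ is nondecreasing in $j$, and \eqref{eq:gap} is preserved. For large $M$, all coordinates stay below $L+1$.

Fix $1\le j\le T$. Refining the label does not increase the mutual information. By the chain rule and conditional independence, each removed row of block $t$ carries at least the information $\gamma_t$ of a fresh row given the whole current observation. Lemma~\ref{lem:stable}(b) thus gives
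\begin{equation}\label{eq:rows}
I(m,\br^j|Q)-I(m-\ell,\br^j|Q')\ge\ell\sum_t\E C_{P_t}(v_t^j)-\ell n\,\varepsilon(\zeta_j).
\end{equation}

Let $\bar v_t^j\ge v_t^j$ be $v_t(m-\ell,\br^j)$ computed given the value of $Q'$. By I-MMSE,
\begin{equation}\label{eq:cost}
I(m-\ell,\br^j_{\rm new}|Q')-I(m-\ell,\br^j|Q')\le\ell\sum_t\E[\theta_t^jv_t^j]+\ell L\sum_t\E[\bar v_t^j-v_t^j].
\end{equation}
To bound the last sum, apply \eqref{eq:basic} to the observation consisting of $Q'$, $O(m-\ell,\br^{j-1})$ and the removed matrix rows. Take $S$ to be the outputs of those rows. With \eqref{eq:gap}, this yields
\[
\sum_t\E\bar v_t^j\le\sum_t\E v_t^{j-1}+\frac{n\ell\log|\mathcal Y|}{\delta M}.
\]
Since $\ell/(\delta M)\to0$, telescoping shows that the last sum in \eqref{eq:cost} is $n\,o(1)$ on average over $j$. Combining \eqref{eq:rows}, \eqref{eq:cost}, \eqref{eq:leg} and \eqref{eq:avg}, we obtain, on average over $j$,
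\[
I(m,\br^j|Q)\ge I(m-\ell,\br^j_{\rm new}|Q')+\ell\sum_t\E\Lambda_{P_t}(\theta_t^j)-\ell n\,o(1).
\]

Repeat until $m=0$, and let $Q$ and $\br^j$ now denote the final values. There are $O(\sqrt M)$ steps, so $H(Q)=O(nM^{5/8}\log M)$. The weights $\ell/M$ sum to one. Since $\Lambda_{P_t}$ is convex and nonincreasing, the sum of $\ell\Lambda_{P_t}(\theta_t^j)$ over the steps is at least $M\Lambda_{P_t}(\rho_t^j)$. Moreover, for every $j$,
\[
I(0,\br^j|Q)+M\sum_t\E\Lambda_{P_t}(\rho_t^j)\ge\cA(\x|Q).
\]
The initial information is at most $I(\x;\y|\A)+2T\delta BnM$. Hence $I(\x;\y|\A)\ge\cA(\x|Q)-n\,o(M)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
The first step is a telescoping argument in the style of Csisz\'ar and K\"orner \cite{CK}. The second uses the uncrossing and minimax arguments familiar from submodular optimization \cite{Bach}.

\emph{Step 1: Chains.} Let $\bm0=\bm b^0\le\bm b^1\le\dots\le\bm b^p$ be any chain. We construct $\Phi$ such that $r+\Phi\ge J$ both below $\bm s$ and on the chain.

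Index the $n\bar N$ symbols of $\x$ by $i$, and write $b_i$ and $s_i$ for the coordinates of the block containing symbol $i$. Let $j_i=\max\{j:b_i^j\le s_i\}$, and order the symbols so that $j_i$ is nondecreasing. Let $W_i$ be the AWGN outputs of all symbols other than $i$, at the SNR vector
\[
\bm c^i=\bm b^{j_i}\vee\bm s .
\]
Put $X_t=x_i$ and $U_t=(i,W_i)$, where $i$ is uniform in block $t$. Then $\Phi(\bm b)=\sum_i\psi(b_i;x_i|W_i)$.

Move from $\bm s$ to a target $\bm b$ one symbol at a time, in the chosen order. By I-MMSE,
\begin{equation}\label{eq:tele}
J(\bm b)-J(\bm s)=\sum_i\int_{s_i}^{b_i}\mmse(x_i\,|\,\sqrt\rho\,x_i+z,\,W_i')\,d\rho ,
\end{equation}
where $W_i'$ observes the earlier symbols at SNR $\bm b$ and the later symbols at SNR $\bm s$. We check that replacing $W_i'$ by $W_i$ does not decrease any term.

Suppose first that $\bm b\le\bm s$, or that $\bm b=\bm b^j$ with $j\le j_i$. Then $b_i\le s_i$ and $\bm b\vee\bm s\le\bm c^i$. So $W_i$ is at least as informative as $W_i'$, and the integral runs downward.

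Suppose next that $\bm b=\bm b^j$ with $j>j_i$, so that $b_i>s_i$. An earlier symbol $i'$ has $j_{i'}\le j_i<j$, hence $b_{i'}\ge c^i_{i'}$. A later symbol $i'$ has $j_{i'}\ge j_i$, hence $c^i_{i'}=s_{i'}$. So $W_i$ is a degraded version of $W_i'$, and the integral runs upward.

For all these targets, \eqref{eq:tele} therefore gives $J(\bm b)-J(\bm s)\le\Phi(\bm b)-\Phi(\bm s)$, as required.

\emph{Step 2: Minimax.} Let $\mathcal F$ be the set of all functions $r+\Phi$ of the form in the lemma that satisfy \eqref{eq:down}. It is convex, because an independent switch can be included in each $U_t$. Its members are uniformly bounded and uniformly Lipschitz on $\mathcal B$, and each is a sum of functions of single coordinates.

Let $\mathcal G\subset\mathcal B$ be a finite product grid, and let $\pi$ be a probability on $\mathcal G$. Consider the probabilities on $\mathcal G$ that have the same one-dimensional marginals as $\pi$ and no larger integral of $\Omega$. Among them, choose $\pi'$ to maximize the integral of $(\sum_tb_t)^2$.

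The support of $\pi'$ is a chain. Otherwise, move equal mass from two incomparable points to their meet and join. This preserves the marginals, does not increase the integral of $\Omega$, and strictly increases that of $(\sum_tb_t)^2$.

Step 1 supplies $f\in\mathcal F$ with $f\ge J$ on this chain. Since $\int f\,d\pi=\int f\,d\pi'$,
\[
\int(f+\Omega)\,d\pi\ge\int(J+\Omega)\,d\pi'\ge\min_{\mathcal B}\,(J+\Omega).
\]
Such an $f$ exists for every $\pi$. The finite-dimensional minimax theorem then gives a single $f\in\mathcal F$ with
\[
\min_{\mathcal G}\,(f+\Omega)\ge\min_{\mathcal B}\,(J+\Omega)-\epsilon/2 .
\]
For a sufficiently fine grid, equicontinuity yields \eqref{eq:own}.\hfill$\blacksquare$

\end{document}
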